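\documentclass[11pt,a4paper,oneside]{article}
\usepackage[top=3cm, bottom=3cm, left=2cm, right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[authoryear, round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{sectsty}
\allsectionsfont{\centering\normalfont\scshape}

\newcommand{\X}{\mathbb{X}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Xcr}{\mathscr{X}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\plaw}{\mathsf{P}}
\newcommand{\qlaw}{\mathsf{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\deq}{\stackrel{\mathrm{d}}{=}}
\newcommand{\ux}{\underline{x}}
\newcommand{\ut}{\underline{t}}
\newtheorem{theorem}{Theorem}

\title{Palm distributions of superposed point processes:\\ a proof from the definition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

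\begin{abstract}
Palm distributions describe a point pattern as seen from its own points. Beraha, Camerlenghi and Ghilotti showed that the Palm distribution of the sum of two independent point processes is a two-component mixture, using a characterization of Palm kernels by Laplace functionals. We prove their theorem, in full generality, from the definition of a Palm kernel and Tonelli's theorem. The proof is a single chain of three equalities, modelled on the classical computation for size biasing a sum. A similar argument treats $m$ processes and $k$ conditioning points without induction, and without assuming that the processes are simple or that their factorial moment measures have densities.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Campbell measure, factorial moment measure, reduced Palm distribution, size bias, superposition.}

\section{Introduction}

An observed point pattern frequently has more than one source. Structured defects on a silicon wafer appear together with scattered ones \citep{Borgoni21}, and a spatial pattern may contain clusters formed at different scales \citep{Tanaka14}. The natural model is a sum of independent point processes. Many of the summary statistics used to fit such a model are expectations under its Palm distribution, so one needs to express that distribution through the Palm distributions of the sources.

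The answer, for point processes on a Polish space, is the main theorem of \citet[Theorem~1]{BCG26}, which first appeared in \citet{BC24}. To condition the sum on having an atom at $x$, one selects a source according to its share of the mean measure at $x$, and conditions that source alone. Both papers prove this by computing Laplace functionals and then invoking a characterization of Palm kernels from \citet[Proposition~3.2.1]{BBK20}.

In this work we first show that the mixture can be checked directly against the equation that defines a Palm kernel. Once the value of the second process is fixed, an event concerning the sum becomes an event concerning the first process, and the definition applies to it as it stands. No transform is taken, so none has to be inverted. Second, we obtain the extension to several processes and several conditioning points \citep[Theorem~2]{BCG26} by a similar verification, under fewer hypotheses.

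The idea behind the argument is classical. When the space consists of one point, the theorem is the rule for size biasing a sum of independent random variables, and our proof reduces to the usual one; see \citet[Section~4]{AG10} and \citet[Section~2.4]{AGK19}. The stationary form of the mixture is also well known \citep{BB03}, and it underlies the formula of \citet{vLB96} for the $J$-function of a superposition. \citet{CX11} apply Palm conditioning to one summand at a time in their study of Poisson approximation for superpositions. Our contribution is to carry out this elementary argument for the general statements, in place of the transform and induction arguments by which they were proved.

\section{Superposition of point processes}

\subsection{Background and notation}\label{sec:notation}

Let $\X$ be a Polish space with Borel sets $\Xcr$. Write $\M$ for the set of locally finite counting measures on $\X$, and $\calM$ for the $\sigma$-algebra generated by the maps $\varphi\mapsto\varphi(B)$, $B\in\Xcr$. A point process $\Phi$ is a random element of $(\M,\calM)$, with law $\plaw_\Phi$ and mean measure $M_\Phi(B)=E[\Phi(B)]$. Multiple atoms are allowed.

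Suppose that $M_\Phi$ is $\sigma$-finite. By definition, a \emph{Palm kernel} of $\Phi$ is a probability kernel $\{\plaw^x_\Phi\}_{x\in\X}$ from $\X$ to $\M$ that disintegrates the Campbell measure, that is,
\begin{equation}\label{eq:def}
E[\Phi(B)\,1(\Phi\in L)]=\int_B \plaw_\Phi^x(L)\,M_\Phi(\dd x),\qquad B\in\Xcr,\ L\in\calM .
\end{equation}
Such a kernel exists and is unique up to an $M_\Phi$-null set of points $x$ \citep[Chapter~3]{BBK20}. A process $\Phi_x$ with law $\plaw_\Phi^x$ is a \emph{Palm version} of $\Phi$ at $x$.

Addition is measurable on $\M\times\M$, because $(\varphi+\psi)(B)=\varphi(B)+\psi(B)$. For $L\in\calM$, the sets $L_\psi=\{\varphi:\varphi+\psi\in L\}$ are thus the sections of one measurable subset of $\M\times\M$. In particular, $L_\psi\in\calM$, and $\plaw^x_\Phi(L_\psi)$ is jointly measurable in $(x,\psi)$. The sum of two independent processes with laws $\plaw$ and $\qlaw$ has law
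\begin{equation}\label{eq:conv}
(\plaw*\qlaw)(L)=\int_\M \plaw(L_\psi)\,\qlaw(\dd\psi).
\end{equation}

The remaining notation is needed only for Theorem~\ref{thm:multiple}. For $\ux=(x_1,\ldots,x_k)\in\X^k$, put $\delta_{\ux}=\sum_{j}\delta_{x_j}$. If $\Phi=\sum_j\delta_{X_j}$, its factorial power $\Phi^{(k)}$ is the measure on $\X^k$ with a unit mass at $(X_{j_1},\ldots,X_{j_k})$ for each ordered choice of distinct indices. When its mean measure $M^{(k)}_\Phi$ is $\sigma$-finite, a \emph{reduced Palm kernel of order $k$} is a probability kernel satisfying
\begin{equation}\label{eq:defk}
E\left[\int_B 1(\Phi-\delta_{\ux}\in L)\,\Phi^{(k)}(\dd\ux)\right]=\int_B\plaw_\Phi^{!\ux}(L)\,M_\Phi^{(k)}(\dd\ux),\qquad B\in\Xcr^{\otimes k},\ L\in\calM .
\end{equation}
It exists and is unique up to an $M_\Phi^{(k)}$-null set. It is the law of $\Phi^!_{\ux}$, the Palm version at $\ux$ with the $k$ conditioning atoms removed. For $k=0$, we let $\X^0$ consist of the empty tuple $\emptyset$, let $\Phi^{(0)}$ and $M_\Phi^{(0)}$ be the unit mass on it, and set $\delta_\emptyset=0$ and $\plaw_\Phi^{!\emptyset}=\plaw_\Phi$. Then \eqref{eq:defk} holds for $k=0$ too.

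\subsection{The mixture representations}

Consider independent point processes $\Phi_1,\Phi_2$ with $\sigma$-finite mean measures, as the definition of their Palm kernels requires. The mean measure $M_\Phi=M_{\Phi_1}+M_{\Phi_2}$ of $\Phi=\Phi_1+\Phi_2$ is then $\sigma$-finite. Choose nonnegative versions $w_i=\dd M_{\Phi_i}/\dd M_\Phi$ with $w_1+w_2=1$ everywhere.

\begin{theorem}[Beraha, Camerlenghi and Ghilotti]\label{thm:main}
For any choice of Palm kernels of $\Phi_1$ and $\Phi_2$, the formula
\begin{equation}\label{eq:main}
\plaw_\Phi^x=w_1(x)\,\plaw_{\Phi_1}^x*\plaw_{\Phi_2}+w_2(x)\,\plaw_{\Phi_1}*\plaw_{\Phi_2}^x,\qquad x\in\X,
\end{equation}
defines a Palm kernel of $\Phi$. In other words, with independent summands in each line,
\[
(\Phi_1+\Phi_2)_x\deq
\begin{cases}
\Phi_{1x}+\Phi_2 & \text{with probability } w_1(x),\\
\Phi_1+\Phi_{2x} & \text{with probability } w_2(x).
\end{cases}
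\]
\end{theorem}

The proof is in the Appendix. Its meaning is that the left side of \eqref{eq:def} weights each outcome by $\Phi_1(B)+\Phi_2(B)$, and each term of this weight involves one source only, so it leaves the law of the other source unchanged. Formula \eqref{eq:main} specifies a Palm distribution at every $x$, and any other Palm kernel of $\Phi$ agrees with it $M_\Phi$-almost everywhere.

Next, let $\Phi=\Phi_1+\cdots+\Phi_m$. An \emph{allocation} $\ut\in\{1,\ldots,m\}^k$ assigns each coordinate of $\ux\in\X^k$ to a source. Given $\ut$, write $\ux_i=(x_j:t_j=i)$, and let $n_i$ be the length of $\ux_i$. Let $\calT$ be the set of allocations for which none of the measures $M_{\Phi_i}^{(n_i)}$ is zero. The other allocations ask some source for more atoms than it can have.

\begin{theorem}\label{thm:multiple}
Let $\Phi_1,\ldots,\Phi_m$ be independent point processes, and suppose that $M^{(k)}_\Phi$ is $\sigma$-finite. For each $\ut\in\calT$, the measures $M_{\Phi_i}^{(n_i)}$ are $\sigma$-finite. Their products $M_{\ut}(\dd\ux)=\prod_{i=1}^m M_{\Phi_i}^{(n_i)}(\dd\ux_i)$ sum over $\calT$ to $M_\Phi^{(k)}$, and for $M_\Phi^{(k)}$-almost all $\ux$,
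\begin{equation}\label{eq:multiple}
\plaw_\Phi^{!\ux}=\sum_{\ut\in\calT}w_{\ut}(\ux)\;\plaw_{\Phi_1}^{!\ux_1}*\cdots*\plaw_{\Phi_m}^{!\ux_m},
\qquad w_{\ut}=\frac{\dd M_{\ut}}{\dd M_\Phi^{(k)}} .
\end{equation}
If each $M_{\Phi_i}^{(r)}$, $1\le r\le k$, has a density $\rho_{\Phi_i}^{(r)}$ with respect to $\mu^{\otimes r}$, for a $\sigma$-finite reference measure $\mu$, then $w_{\ut}(\ux)\propto\prod_{i=1}^m\rho_{\Phi_i}^{(n_i)}(\ux_i)$, where $\rho_{\Phi_i}^{(0)}=1$.
\end{theorem}

Thus $\Phi^!_{\ux}$ is obtained by drawing an allocation with probabilities $w_{\ut}(\ux)$ and adding independent reduced Palm versions $(\Phi_i)^!_{\ux_i}$. The case of simple processes with densities, at pairwise distinct points, is Theorem~2 of \citet{BCG26}. The proof is in Section~\ref{app:multiple} of the Supplementary Material.

\section{Comparison with the earlier proofs}

\subsection{One conditioning point}

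The proofs in \citet{BC24} and \citet{BCG26} rest on the relation
\[
-\frac{\partial}{\partial t}\mathcal L_\Phi(f+tg)\Big|_{t=0}
=E\big[\Phi(g)e^{-\Phi(f)}\big]
=\int_\X g(x)\,\mathcal L_{\Phi_x}(f)\,M_\Phi(\dd x),
\]
where $\Phi(f)=\int f\,\dd\Phi$ and $\mathcal L_\Phi(f)=E[e^{-\Phi(f)}]$, and on the fact that this relation determines the Palm kernel. The derivative could be omitted from those proofs, but three ingredients would remain. The first is the Campbell--Little--Mecke formula, which extends \eqref{eq:def} from sets to functions. The second is the theorem that a Laplace functional determines the law of a point process. The third is the passage from an identity valid outside a null set depending on $f$ to one valid outside a single null set. All three are contained in the cited characterization.

The proof in the Appendix uses none of them. It starts from the left side of \eqref{eq:def}, for arbitrary $B$ and $L$, and ends at the right side. Its only intermediate statement, identity \eqref{eq:key}, is itself an instance of the theorem. To see this, place $\Phi_1$ and $\Phi_2$ on two disjoint copies of $\X$, take $B$ in the first copy, and consider the event that the configuration falls in $L$ once the copies are identified.

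\subsection{Several conditioning points}

\citet{BCG26} reach their higher-order formula by induction on $k$. Each step combines the one-point theorem for $m$ processes, a formula for the Palm distribution of a mixture, the iteration rule $(\Phi^!_{\ux})^!_y\deq\Phi^!_{(\ux,y)}$, and an expression for the mean measure of a reduced Palm version as a ratio of densities. The product form of the weights emerges when these ratios cancel.

In Section~\ref{app:multiple} we instead sort the $k$-tuples of atoms by their sources. For a fixed allocation the expectation factorizes by independence, which gives the weight and the mixture component together. The four results just listed are not used, and densities enter only when the final weights are rewritten.

\section{Discussion}

The proof of Theorem~\ref{thm:main} never uses the fact that the measures are integer valued, so it applies unchanged to independent random measures with $\sigma$-finite mean measures. It also covers countably many independent sources whose sum is a point process with $\sigma$-finite mean measure: apply \eqref{eq:key} to the pair $\Phi_i$ and $\sum_{q\ne i}\Phi_q$, and sum over $i$.

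The simplification claimed here is relative to the two proofs by Laplace functionals, which are the only written proofs of the general statement known to us. We claim no improvement on the classical computations in the size-bias and stationary cases. The point is that the general theorem costs no more than they do.

\section*{Appendix}
\section*{Proof of Theorem \ref{thm:main}}

Fix $B\in\Xcr$ and $L\in\calM$, and recall that $L_\psi=\{\varphi:\varphi+\psi\in L\}$. Then
\begin{equation}\label{eq:key}
\begin{aligned}
E[\Phi_1(B)\,1(\Phi_1+\Phi_2\in L)]
&=\int_\M E[\Phi_1(B)\,1(\Phi_1\in L_\psi)]\,\plaw_{\Phi_2}(\dd\psi)\\
&=\int_\M\int_B\plaw^x_{\Phi_1}(L_\psi)\,M_{\Phi_1}(\dd x)\,\plaw_{\Phi_2}(\dd\psi)\\
&=\int_B(\plaw^x_{\Phi_1}*\plaw_{\Phi_2})(L)\,M_{\Phi_1}(\dd x),
\end{aligned}
\end{equation}
by independence, by the definition \eqref{eq:def} for $\Phi_1$, and by Tonelli's theorem with \eqref{eq:conv}, in that order. Add the same identity with the indices $1$ and $2$ exchanged, and substitute $M_{\Phi_i}(\dd x)=w_i(x)M_\Phi(\dd x)$. The result is \eqref{eq:def} for $\Phi$, with the probability kernel \eqref{eq:main}. \qed

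\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}

\begin{center}
\LARGE Supplementary Material
\end{center}

\section{Proof of Theorem \ref{thm:multiple}}\label{app:multiple}

\emph{Sorting the tuples.} List the atoms of $\Phi$ with multiplicity, each labelled by its source. An ordered choice of $k$ distinct entries of this list determines an allocation $\ut$. The choices with a given allocation correspond bijectively to ordered choices of $n_i$ distinct entries from each source $i$. This gives the familiar multinomial expansion
\begin{equation}\label{eq:sort}
\Phi^{(k)}=\sum_{\ut\in\calT}\Xi_{\ut}\quad\text{almost surely},\qquad
\Xi_{\ut}(\dd\ux)=\prod_{i=1}^m\Phi_i^{(n_i)}(\dd\ux_i).
\end{equation}
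Allocations outside $\calT$ are omitted because one of their factors vanishes almost surely.

\medskip\noindent
\emph{The kernels in \eqref{eq:multiple} are defined.} Since $M_\Phi^{(k)}$ is $\sigma$-finite, there is a measurable $h>0$ with $\int h\,\dd M_\Phi^{(k)}<\infty$. Fix $\ut\in\calT$ and $i$, and put
\[
h_i(\ux_i)=E\Big[\int h(\ux)\prod_{q\ne i}\Phi_q^{(n_q)}(\dd\ux_q)\Big].
\]
The factors are independent and each is nonzero with positive probability, so $h_i>0$ everywhere. By independence, Tonelli's theorem and \eqref{eq:sort},
\[
\int h_i\,\dd M_{\Phi_i}^{(n_i)}=E\Big[\int h\,\dd\Xi_{\ut}\Big]\le\int h\,\dd M_\Phi^{(k)}<\infty .
\]
Hence $M_{\Phi_i}^{(n_i)}$ is $\sigma$-finite.

\medskip\noindent
\emph{One allocation.} Fix $\ut\in\calT$. For every measurable $D\subset\X^k\times\M^m$ we claim that
\begin{equation}\label{eq:product}
\begin{split}
&E\left[\int_{\X^k}1_D(\ux,\Phi_1-\delta_{\ux_1},\ldots,\Phi_m-\delta_{\ux_m})\,\Xi_{\ut}(\dd\ux)\right]\\
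&\qquad=\int_{\X^k}\int_{\M^m}1_D(\ux,\varphi_1,\ldots,\varphi_m)\prod_{i=1}^m\plaw_{\Phi_i}^{!\ux_i}(\dd\varphi_i)\;M_{\ut}(\dd\ux).
\end{split}
\end{equation}
Both sides are measures in $D$. On a rectangle $D=\{\ux_i\in B_i,\ \varphi_i\in L_i\text{ for all }i\}$, independence and \eqref{eq:defk} show that both equal
\[
\prod_{i=1}^m\int_{B_i}\plaw_{\Phi_i}^{!\ux_i}(L_i)\,M_{\Phi_i}^{(n_i)}(\dd\ux_i),
\]
with the convention $0\cdot\infty=0$. The rectangles form a generating $\pi$-system, and by the previous step some sequence of rectangles of finite measure increases to the whole space. The two measures therefore coincide.

\medskip\noindent
\emph{Summing over allocations.} Take $D=\{\ux\in B,\ \varphi_1+\cdots+\varphi_m\in L\}$ in \eqref{eq:product}, and note that $\sum_i(\Phi_i-\delta_{\ux_i})=\Phi-\delta_{\ux}$. Summing over $\ut$ and using \eqref{eq:sort}, we get
\[
E\left[\int_B1(\Phi-\delta_{\ux}\in L)\,\Phi^{(k)}(\dd\ux)\right]
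=\sum_{\ut\in\calT}\int_B\big(\plaw_{\Phi_1}^{!\ux_1}*\cdots*\plaw_{\Phi_m}^{!\ux_m}\big)(L)\,M_{\ut}(\dd\ux).
\]
The choice $L=\M$ gives $M_\Phi^{(k)}=\sum_{\ut\in\calT}M_{\ut}$, so the derivatives $w_{\ut}$ exist and sum to one almost everywhere. After the substitution $M_{\ut}(\dd\ux)=w_{\ut}(\ux)M_\Phi^{(k)}(\dd\ux)$, the last display is the definition \eqref{eq:defk} with the kernel \eqref{eq:multiple}.

Finally, suppose that the densities exist, and put $p_{\ut}(\ux)=\prod_i\rho_{\Phi_i}^{(n_i)}(\ux_i)$. This is the density of $M_{\ut}$ with respect to $\mu^{\otimes k}$ if $\ut\in\calT$, and it vanishes $\mu^{\otimes k}$-almost everywhere otherwise. Thus $p=\sum_{\ut}p_{\ut}$ is a density of the $\sigma$-finite measure $M_\Phi^{(k)}$. It follows that $0<p<\infty$ and $w_{\ut}=p_{\ut}/p$ hold $M_\Phi^{(k)}$-almost everywhere. \qed

\end{document}
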